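# Tight Communication Bounds for Distributed Cardinality Estimation with Malicious Data Holders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure protocols for counting distinct elements across many data holders tolerate corrupted servers, but they trust the holders. One holder that lies can inflate the estimate arbitrarily. We determine the cost of removing this trust. Suppose that $t$ of $d$ holders are malicious and know the hash functions. We ask for an estimate that is at most $1+\alpha$ times the size of the honest union, and at least $1-\alpha$ times the size that remains after the worst deletion of $r$ honest holders. This is possible exactly when $r\ge t$. For $r=t$, we prove that the optimal communication per holder is $\Theta(t/\alpha^2)$ bits. For $r\ge 6t$, the price of robustness becomes additive: the optimum is $\Theta(1/\alpha^2+t/\alpha)$, up to a factor $\log(1/\alpha)$ in the second term. Both statements assume enough holders and a large enough universe, and ignore additive logarithmic terms. The upper bounds use one message per holder and a new estimator for the Flajolet–Martin sketch, which can also be made differentially private. The lower bounds hold for all protocols, with any number of rounds.

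## 1 Introduction

Distributed cardinality estimation asks for the number of distinct elements in the union of sets held by different data holders (DHs). In several of its main applications, the DHs have a reason to lie.

**Audience Measurement.** Publishers jointly report how many people saw a campaign. A publisher that is paid for reach gains by inventing viewers.

**Anonymity Networks.** Relays jointly count the users of a network such as Tor. Volunteers run the relays, and an attacker can run some of them.

**Device Fleets.** Routers or sensors jointly count clients or tagged objects. In a large fleet, some devices will be faulty or compromised.

The protocols PSC [3], MPC-FM [2] and DP-DICE [1] aggregate sketches by secure multiparty computation (MPC) among a few computation parties (CPs). They withstand corrupted CPs, but they do not limit the effect of false input. A DH that submits a sketch full of ones saturates the result. Wang et al. [1], who proposed DP-DICE, leave malicious DHs as an open problem.

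For honest DHs, the cost of relative error $\alpha$ is understood. About $1/\alpha^2$ bits per DH suffice, and Woodruff and Zhang [5] proved that this is optimal. We know of no earlier bounds for malicious DHs. Our contributions are as follows.

- We formulate robustness in terms of the number $r$ of honest DHs whose exclusive elements may be discounted. No protocol achieves $r<t$.
- We give one-message protocols with the costs in Table 1 (Theorem 1). In particular, about $1/(\alpha\log(1/\alpha))$ malicious DHs can be tolerated at a constant factor over the cost for honest DHs.
- We prove the lower bounds in Table 1 for arbitrary interactive protocols (Theorem 4). They show that a linear dependence on $t$ is unavoidable. They also show that the total communication for $r=O(t)$ must be quadratic in $t$.
- We make the protocols differentially private for every value of the hash functions (Theorem 2). We also show that a polynomial-time estimator cannot achieve $r=O(t)$ uniformly in $\alpha$, under a standard hardness hypothesis (Theorem 3).

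**Table 1.** Bits per DH. The upper bounds omit an additive $O(\log d+\log\log N)$, where $N$ is the universe size.

| Discounted DHs | Upper bound | Lower bound | Estimator |
|---|---|---|---|
| $r<t$ | none | impossible | |
| $r=t$ | $O(t/\alpha^2)$ | $\Omega(t/\alpha^2)$ | enumeration |
| $r\ge 6t$ | $O(1/\alpha^2+(t/\alpha)\log(1/\alpha))$ | $\Omega(1/\alpha^2+t/\alpha)$ | enumeration |
| $r\ge 132t/\alpha$ | same | same | maximum flow |

## 2 Problem Formulation

### 2.1 Robust Cardinality Estimation

There are $d$ DHs. DH $j$ holds a nonempty subset $S_j$ of a universe $U$ of size $N$. For $A\subseteq[d]$, define

$$n(A)=\Big|\bigcup_{j\in A}S_j\Big|,\qquad n_r(A)=\min_{|T|\le r}n(A\setminus T).$$

Thus $n_r(A)$ is the cardinality that survives the worst deletion of $r$ DHs. Throughout, $1\le t<d$, and $C$ denotes a sufficiently large absolute constant.

### 2.2 Threat Model and Goals

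- **Assumption 1.** The CPs act as one trusted coordinator, which is the functionality that MPC provides.
- **Assumption 2.** After the sets are fixed, a public random string is drawn. It supplies fully random hash functions and is known to everyone. Parties may also use private coins.
- **Assumption 3.** Each DH talks only to the coordinator. Its conversation is a root-to-leaf path in a binary tree, which may depend on the public string. Each inner node belongs to the DH or to the coordinator, and the coordinator interleaves the conversations as it likes. The *cost* $B$ is the maximum depth of these trees.
- **Assumption 4.** An unbounded adversary sees the public string and the DHs' sets, coins and messages. It may corrupt up to $t$ DHs at any time, including just before they send a bit.

Let $K$ be the final set of corrupted DHs, and let $H=[d]\setminus K$. A protocol with output $\hat n$ is **$(t,r,\alpha)$-robust** if, for all sets and all adversaries, both of the following hold with probability at least $9/10$.

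- **Target 1 (no inflation).** $\hat n\le(1+\alpha)\,n(H)$.
- **Target 2 (bounded deflation).** $\hat n\ge(1-\alpha)\,n_r(H)$.

If no $r$ honest DHs exclusively hold more than an $\alpha$ fraction of the honest union, then $\hat n=(1\pm2\alpha)n(H)$. The definition is in the spirit of the validity condition for approximate agreement [15].

We need $r\ge t$. To see this, let $t$ DHs hold $U$, and let the others hold one common element. If everyone is honest and $r<t$, then $n_r(H)=N$. If the $t$ DHs are corrupted but follow the protocol, then $n(H)=1$. The two executions are identical.

## 3 Preliminaries

### 3.1 FM Sketch

The Flajolet–Martin (FM) sketch [4] has $m$ columns and $w=\lceil\log_2N\rceil+1$ levels. Column $i$ uses an independent hash function with $\Pr[h_i(e)=\ell]=2^{-\ell}$ for $\ell\ge1$. Bit $(i,\ell)$ of the sketch of $S$ is one if some $e\in S$ has $h_i(e)=\ell$. This bit is zero with probability $e^{-a_\ell|S|}$, where

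$$a_\ell=-\ln(1-2^{-\ell}),\qquad 2^{-\ell}\le a_\ell\le 2^{1-\ell},\qquad 2\le a_\ell/a_{\ell+1}\le3 .$$

### 3.2 Uniform Convergence

**Fact 1** (Li, Long and Srinivasan [6]). Let a family of events have VC dimension at most $v$, and let $\hat P$ be the empirical measure of $m$ independent samples from $P$. For $\xi,\delta\in(0,1)$, each statement below holds with probability at least $1-\delta$, simultaneously for all events $E$ in the family.

1. If $m\ge C(v+\log(2/\delta))/\xi^2$, then $|\hat P(E)-P(E)|\le\xi$.
2. If $m\ge C(v\log(2/\xi)+\log(2/\delta))/\xi$, then $|\hat P(E)-P(E)|\le P(E)/2+\xi$.

### 3.3 Information Inequalities

Write $\mathrm{hel}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathrm{hel}$ is a metric. Information is measured in bits.

**Fact 2** (Bar-Yossef et al. [7]). If $b$ is a uniform bit and $\tau\sim Q^b$, then $I(b;\tau)\ge\mathrm{hel}^2(Q^0,Q^1)$.

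**Fact 3** (Hadar et al. [8], inequality (10)). Let Alice and Bob hold strings $X,Y$ whose coordinates are independent pairs of uniform bits with correlation $\theta$. Let $\tau$ be the transcript of any interactive protocol with private coins, and let $P^\theta$ be the law of $(Y,\tau)$. Then $D(P^\theta\|P^0)\le\theta^2 I(\tau;X,Y)$, where the information is computed at correlation $\theta$.

### 3.4 Challenges

**Challenge 1. Simple defenses fail.** Checking that a sketch is well formed does not help, because a saturated sketch is well formed. Counting only elements reported by more than $t$ DHs returns zero when the honest sets are disjoint. Trying all deletions and taking a union bound works, but costs $O(t\log d/\alpha^2)$ bits.

**Challenge 2. Two-party lower bounds do not transfer.** A robust protocol may ignore any $r$ DHs. The hardness must therefore be spread over many DHs, and it must interact with the adversary's budget.

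## 4 Our Method

### 4.1 The Trimmed FM Estimator

**Sketch Generation.** Each DH sends the FM sketch of its set. A missing or malformed message is read as the zero sketch.

**Cardinality Estimation.** For $T\subseteq[d]$, let $\tilde L_\ell(T)$ be the fraction of columns whose level-$\ell$ bit is zero in every received sketch from outside $T$. As in DP-DICE [1], the statistic is a count of zeros. We trim it in one of three ways, with $\xi=\alpha/65$:

$$\text{(a) } Z_\ell=\max_{|T|\le t}\tilde L_\ell(T),\qquad \text{(b) } Z_\ell=\max_{|T|\le 2t}\tilde L_\ell(T),\qquad \text{(c) } Z_\ell=\max_{T\subseteq[d]}\Big(\tilde L_\ell(T)-\frac{\xi|T|}{t}\Big).$$

The coordinator finds the first level $\ell$ with $Z_\ell\ge1/4$ and outputs

$$\hat n=\max\{-\ln Z_\ell,\ 0.4\}/a_\ell .$$

If there is no such level, it outputs $N$.

**Theorem 1.** *Let $0<\alpha\le1/2$. In each case below, every DH sends one message of $O(m+\log d+\log\log N)$ bits.*

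- *Variant (a) is $(t,t,\alpha)$-robust with $m=O(t/\alpha^2+\log w)$.*
- *Variant (b) is $(t,6t,\alpha)$-robust with $m=O(1/\alpha^2+(t/\alpha)\log(1/\alpha)+\log w)$.*
- *Variant (c) is $(t,\lceil132t/\alpha\rceil,\alpha)$-robust with the same $m$ as (b). Its estimator runs in time polynomial in $d$, $m$ and $w$.*

We prove accuracy here. Section 4.3 proves the claims on message length and running time.

**Error Analysis.** Call level $\ell$ *near* $n$ if $0.4\le a_\ell n\le2$. At most three levels are near any given $n$.

**Lemma 1.** *Let $n^-\ge0$ and $1\le n^+\le N$. Suppose that, at every level,*

$$e^{-a_\ell n^+}-\tfrac1{20}\le Z_\ell\le e^{-a_\ell n^-}+\tfrac1{20}.\tag{1}$$

*Suppose also that the left inequality holds with error $\zeta$ at the levels near $n^+$, and the right one holds with error $\zeta$ at the levels near $n^-$. Then $(1-13\zeta)n^-\le\hat n\le(1+13\zeta)n^+$.*

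*Proof.* Since $a_wN\le1$, we have $Z_w\ge1/4$. So some level $\ell$ is selected.

First, $a_\ell n^+\ge0.4$. This is clear for $\ell=1$. For $\ell>1$, the inequality $Z_{\ell-1}<1/4$ gives $a_{\ell-1}n^+>\ln(10/3)>1.2$, and $a_\ell\ge a_{\ell-1}/3$. If $a_\ell n^+>2$, then $\hat n\le(\ln4)/a_\ell\le n^+$. Otherwise $\ell$ is near $n^+$, so $e^{-a_\ell n^+}\le Z_\ell(1+4\zeta)$. Hence $-\ln Z_\ell\le a_\ell n^++4\zeta\le(1+10\zeta)a_\ell n^+$.

Next, $Z_\ell\ge1/4$ gives $e^{-a_\ell n^-}\ge1/5$, so $a_\ell n^-\le2$. If $a_\ell n^-<0.4$, then $\hat n>n^-$. Otherwise $\ell$ is near $n^-$, so $Z_\ell\le e^{-a_\ell n^-}(1+5\zeta)$. Hence $-\ln Z_\ell\ge a_\ell n^--5\zeta\ge(1-13\zeta)a_\ell n^-$. ∎

Now fix a level. For each column, let $O\subseteq[d]$ be the set of DHs whose *true* sketch has a one in that cell. These $m$ sets are independent samples from one distribution $P$. Write

$$L(T)=P[O\subseteq T]=e^{-a_\ell n([d]\setminus T)},\qquad \Lambda(s)=\max_{|T|\le s}L(T)=e^{-a_\ell n_s([d])},$$

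and let $\hat L(T)$ be the empirical version of $L(T)$. Whatever the corrupted DHs send,

$$\tilde L(T\cup K)=\hat L(T\cup K)\qquad\text{and}\qquad\tilde L(T)\le\hat L(T\cup K).\tag{2}$$

**Lemma 2.** *The events $\{O\subseteq T\}$ with $|T|\le s$ have VC dimension at most $s$.*

*Proof.* Suppose that $O_1,\dots,O_k$ are shattered. Some $T$ contains all of them, so their union has at most $s$ members. For each $i$, some $T$ contains all of them except $O_i$. So each $O_i$ has a member that lies in none of the others, and $k\le s$. ∎

The next lemma is the reason that robustness has an additive price. Suppose that a deletion $T$ empties many cells that the best deletion does not. Then the union of the two deletions is much better than either. So doubling the deletion budget pays for any overfitting.

**Lemma 3.** *Let $s\ge1$, $0<\xi\le\zeta\le1/2$ and $0<\delta\le1/2$. If*

$$m\ge C\big(\zeta^{-2}\log(1/\delta)+t\,\xi^{-1}\log(1/\xi)\big),$$

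*then with probability at least $1-\delta$, every $T$ with $|T|\le s$ satisfies*

$$\hat L(T)\le\Lambda(2s)+\zeta+\xi|T|/t .$$

*Proof.* Fix $T^*$ attaining $\Lambda(s)$. By Hoeffding's inequality, $\hat L(T^*)\le L(T^*)+\zeta/2$ except with probability $\delta/2$. This settles the case $T=\emptyset$. Define the events

$$E_T=\{O\subseteq T,\ O\not\subseteq T^*\},\qquad F_T=\{O\subseteq T^*,\ O\not\subseteq T\}.$$

Complementation and intersection with a fixed event do not increase VC dimension. So for $|T|\le k$, each of these two families has dimension at most $k$.

For each $k=1,\dots,s$, apply Fact 1(2) to both families, with error $\xi_k=\zeta/4+\xi k/(2t)$ and failure probability $\delta2^{-k-2}$. There is nothing to prove when $\xi_k\ge1$. Our $m$ suffices because $k/\xi_k\le2t/\xi$ and $\xi_k\ge\zeta/4\ge\xi/4$.

Let $|T|=k$. The optimality of $T^*$ gives $P(F_T)\ge P(E_T)$. Therefore

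$$\hat L(T)-\hat L(T^*)=\hat P(E_T)-\hat P(F_T)\le\tfrac32P(E_T)-\tfrac12P(F_T)+2\xi_k\le P(E_T)+2\xi_k .$$

Finally, $P(E_T)\le L(T\cup T^*)-L(T^*)\le\Lambda(2s)-L(T^*)$. Adding the three bounds proves the claim. ∎

*Proof of accuracy in Theorem 1.* We establish (1) with error at most $1/100+3\xi$ at all levels, and with error at most $4\xi$ at the near levels. Lemma 1 then applies, since $\xi\le1/130$. The good events below depend only on the true sets and the hash functions, so they hold against every adversary.

*Variant (a).* Take $n^+=n(H)$ and $n^-=n_t(H)$. By (2),

$$\hat L(K)\le Z_\ell\le\max_{|T|\le t}\hat L(T\cup K).$$

So it suffices to bound $|\hat L(T)-L(T)|$ uniformly over $|T|\le2t$. By Lemma 2 and Fact 1(1), $m\ge C(t+\log w)$ gives error $1/100$ at all levels, with probability $0.99$.

The near levels depend on the adversary, so we count the possibilities. Both $n^+$ and $n^-$ have the form $n(A)$, where $A$ omits at most $2t$ DHs. Let $A_0$ minimize $n(A)$ among such sets, and put $b=\max\{n(A_0),n(A\setminus A_0)\}$. Then $b\le n(A)\le2b$. The set $A\setminus A_0$ lies in the complement of $A_0$, so $b$ takes at most $4^t$ values. Hence at most $4^{t+1}$ levels can be near $n^+$ or $n^-$. By Fact 1(1), $m\ge Ct/\xi^2$ gives error $\xi$ at all of them, with probability $0.99$.

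*Variant (b).* Take $n^+=n_t([d])\le n(H)$ and $n^-=n_{6t}([d])\ge n_{6t}(H)$. Neither depends on the adversary. Fix $T_0$ of size at most $t$ with $n([d]\setminus T_0)=n^+$. By (2),

$$\hat L(T_0)\le\hat L(T_0\cup K)\le Z_\ell\le\max_{|T|\le3t}\hat L(T).$$

Bound the left side by Hoeffding's inequality and the right side by Lemma 3 with $s=3t$. This gives (1) with error $\zeta+3\xi$. At every level, use $\zeta=1/100$ and $\delta=1/(200w)$. At the at most six near levels, also use $\zeta=\xi$ and $\delta=1/1000$.

*Variant (c).* Let $s=t+\lceil t/\xi\rceil$, so that $2s\le132t/\alpha$. Take $n^+$ and $T_0$ as in (b), and $n^-=n_{2s}([d])$. Choosing $T=T_0\cup K$ gives $Z_\ell\ge\hat L(T_0)-2\xi$.

The maximum defining $Z_\ell$ is nonnegative, so a maximizer $T$ has $|T|\le t/\xi$. By (2) and Lemma 3,

$$Z_\ell\le\hat L(T\cup K)-\xi|T|/t\le\Lambda(2s)+\zeta+\xi .$$

Choose $\zeta$ and $\delta$ as in (b). ∎

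### 4.2 Protocol Security and Differential Privacy

For privacy, the DHs secret-share their uncompressed sketches, and the CPs evaluate the estimator by MPC. The adversary now sees the hash functions, the corrupted DHs' data and the output. Two inputs are *neighbors* if they differ only in which honest DHs hold one element.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\Gamma=\log(N/(\alpha\varepsilon))$. Each variant can be made $\varepsilon$-differentially private for every value of the hash functions. This increases $m$ by $O(\Gamma^3/(\alpha\varepsilon))$ and adds an error of $O(\Gamma^2/\varepsilon)$ to Targets 1 and 2.*

*Proof.* Let $n_0$ be the least power of two above $C\Gamma^2/(\alpha\varepsilon)$. Every DH adds the same $n_0$ public dummy elements, and we enlarge $w$ accordingly, so that $w=O(\Gamma)$. The estimator uses only the levels $\ell\ge\log_2n_0$ and returns $\max\{\hat n-n_0,0\}$. Lemma 1 still applies, because $a_\ell n^+\ge1$ at the first of these levels.

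Let $c_\ell=\max_e|\{i:h_i(e)=\ell\}|$. Fix the corrupted messages. Between neighbors, each $\tilde L_\ell(T)$ changes by at most $c_\ell/m$, and so does $Z_\ell$. Add Laplace noise of scale $wc_\ell/(\varepsilon m)$ to each $Z_\ell$. This is $\varepsilon$-differentially private by the Laplace mechanism and composition [23].

A Chernoff bound gives $c_\ell\le2m2^{-\ell}+O(\Gamma)$ at all levels, with probability $0.99$. With a further failure probability of $0.01$, every noise term is then $O(\Gamma^22^{-\ell}/\varepsilon+\Gamma^3/(\varepsilon m))\le\xi$. The errors in (1) become at most $1/100+4\xi\le1/20$ and $5\xi$, which Lemma 1 tolerates. The dummies contribute error $\alpha n_0$. ∎

### 4.3 Protocol Complexities

**Communication.** For Theorem 1, DH $j$ compresses its sketch as follows. It first sends $\ell_0=\lceil\log_2|S_j|\rceil$. For column $i$, let $\rho_i\ge0$ be the least integer such that all bits below level $\ell_0-\rho_i$ are one and all bits above level $\ell_0+\rho_i$ are zero. The DH sends $\rho_i$ in unary, followed by the bits in between.

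The $\rho_i$ are independent, and

$$\Pr[\rho_i>k]\le\sum_{\ell>\ell_0+k}2^{\ell_0-\ell}+\sum_{\ell<\ell_0-k}\exp(-2^{\ell_0-1-\ell})=O(2^{-k}).$$

So with probability $0.99$, all $d$ encodings have length $O(m+\log d+\log\log N)$. A DH whose encoding is longer sends the zero sketch instead.

**Computation.** For variant (c), build a network at each level. Join the source to each column with capacity $1$. Join each column, with infinite capacity, to the DHs that report a one in it. Join each DH to the sink with capacity $\xi m/t$. The cheapest cut whose source side contains exactly the DHs in $T$ costs $m(1-\tilde L_\ell(T))+\xi m|T|/t$. So the maximum flow equals $m(1-Z_\ell)$. This completes the proof of Theorem 1.

Variants (a) and (b) enumerate $d^{O(t)}$ sets. Superpolynomial time is probably necessary for their guarantee. The Small-Set Expansion Hypothesis [14] states that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular graph on $d$ vertices, decide whether some $\delta d$ vertices span at least a $\delta(1-\eta)$ fraction of the edges, or all sets of $\delta d$ vertices span at most a $\delta\eta$ fraction.

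**Theorem 3.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every integer $M\ge1$ there is an $\alpha>0$ such that no polynomial-time protocol is $(t,Mt,\alpha)$-robust for all $t$, $d$ and $N$.*

*Proof.* Take $\eta=1/(8M^2)$, $t=\delta d\ge2$ and $\alpha=\delta/8$. Each vertex is a DH holding its incident edges. Run the protocol honestly.

In the first case, this is also an execution in which the dense set is corrupted. So $\hat n\le(1+\alpha)(1-3\delta/4)N\le(1-5\delta/8)N$.

In the second case, consider any set of between $t$ and $Mt$ vertices. A random $t$-subset keeps each of its edges with probability at least $1/(2M^2)$. So the set spans at most a $2M^2\delta\eta=\delta/4$ fraction of the edges. Hence $\hat n\ge(1-\alpha)(1-\delta/4)N\ge(1-3\delta/8)N$.

Each bound holds with probability $9/10$, so the output separates the two cases. ∎

## 5 Lower Bounds

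**Theorem 4.** *Let $\alpha\le1/500$ and $r\ge t$. Every $(t,r,\alpha)$-robust protocol, with any number of rounds and with no privacy requirement, has cost*

1. *$\Omega(1/\alpha^2)$, if $d\ge2r/\alpha$ and $N\ge Cr/\alpha^3$;*
2. *$\Omega(t/\alpha)$, if $d\ge6r$ and $N\ge Cr/\alpha^2$;*
3. *$\Omega(t/\alpha^2)$, if $r=t$, $d\ge6t$ and $N\ge Ct/\alpha^2$.*

*The worst-case total communication is $\Omega(t^2/\alpha^2)$ in case 3. It is $\Omega(t^2/\alpha)$ in case 2 when $r=O(t)$.*

In the hard instances, many DHs hide a few rare elements among many common ones. We first show that a short conversation says little about the rate of rare elements. We then show that the adversary can erase the remaining evidence with few corruptions.

### 5.1 A Two-Party Lemma

For $0\le\eta\le1/16$, define a distribution on pairs of bits by

$$\mu_\eta(1,1)=\eta,\qquad\mu_\eta(1,0)=\mu_\eta(0,1)=\tfrac14-\eta,\qquad\mu_\eta(0,0)=\tfrac12+\eta .$$

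Its marginals do not depend on $\eta$. Alice and Bob receive $X,Y\in\{0,1\}^N$, where the pairs $W_e=(X_e,Y_e)$ are drawn independently from $\mu_\eta$. Fix a private-coin protocol of at most $B$ bits with transcript $\tau$. Let $\mathsf P_\eta$ be the law of $(Y,\tau)$.

**Lemma 4.** *For $0\le\eta\le1/32$ and $0\le\theta\le1$,*

$$\text{(i) }\ \mathrm{TV}(\mathsf P_0,\mathsf P_\eta)\le32\eta(B+1),\qquad\text{(ii) }\ D(\mathsf P_{(1+\theta)\eta}\,\|\,\mathsf P_\eta)\le C\theta^2\eta B .$$

*Proof.* Every $\mu_\eta$ is a mixture of the following kind. With probability $1/8$, $X_e$ is uniform and $Y_e=0$. With probability $1/8$, $Y_e$ is uniform and $X_e=0$. Otherwise $W_e$ is drawn from a point mass. Let $R_e$ record the component, including the point in the last case. Given $R$, all $2N$ input bits are independent.

Given $R_{-e}$, let $Q^{xy}$ be the law of $\tau$ when $W_e$ is set to $(x,y)$. The probability of a transcript is an Alice factor times a Bob factor. So, pointwise,

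$$Q^{00}Q^{11}=Q^{01}Q^{10}.\tag{3}$$

Put $\Delta_e=\mathrm{hel}^2(Q^{00},Q^{10})+\mathrm{hel}^2(Q^{00},Q^{01})$. By (3) and the triangle inequality,

$$\mathrm{hel}^2(Q^{00},Q^{11})=\mathrm{hel}^2(Q^{01},Q^{10})\le2\Delta_e .$$

By independence and Fact 2,

$$B\ge I(X,Y;\tau\mid R)\ge\sum_eI(W_e;\tau\mid R)\ge\frac18\sum_e\mathbb E\,\Delta_e .\tag{4}$$

*(i)* By (3) and the inequality of arithmetic and geometric means,

$$\frac{d}{d\eta}\Pr\nolimits_\eta[\tau]=\sum_e\mathbb E\big[Q^{00}+Q^{11}-Q^{01}-Q^{10}\big](\tau)\ge-\sum_e\mathbb E\Big(\sqrt{Q^{01}(\tau)}-\sqrt{Q^{10}(\tau)}\Big)^2 .$$

Sum this over any set of transcripts. By (4), the probability of the set decreases at rate at most $4\sum_e\mathbb E\Delta_e\le32B$. Bob can announce any test of $(Y,\tau)$ with one more bit. Integrating over $\eta$ proves (i).

*(ii)* Sample $\mu_{(1+\theta)\eta}$ as follows. With probability $4\eta$, coordinate $e$ is *special*, and $W_e$ is a pair of uniform bits with correlation $\theta$. The remaining mass is $1/2$ on $(0,0)$ and $1/4-2\eta$ on each of $(1,0)$ and $(0,1)$. It does not depend on $\theta$. Split it into the two components of weight $1/8$ and point masses.

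Let $J$ be the set of special coordinates, and let $R'$ record $J$ and the components of the other coordinates. The law of $R'$ does not depend on $\theta$. Given $R'$, the inputs outside $J$ act as private coins, and the likelihood ratio of $(Y,\tau)$ depends only on $(Y_J,\tau)$. So Fact 3 gives

$$D(\mathsf P_{(1+\theta)\eta}\|\mathsf P_\eta)\le\theta^2I(\tau;W_J\mid R')\le\theta^2\,\mathbb E\sum_{e\in J}I(\tau;W_e\mid W_{J\setminus e},R').$$

The last step uses the independence of the $W_e$, and its terms are evaluated at the realized value of $R'$.

The pair $R=(R',W_J)$ is a mixture label of the kind used in (4). For $e\in J$, we condition on $R_{-e}$, and the channel from $W_e$ to $\tau$ is $Q^{xy}$. Let $\bar Q$ be the uniform average of the four laws. Since $Q^{xy}\le4\bar Q$,

$$\chi^2(Q^{xy}\|\bar Q)\le18\,\mathrm{hel}^2(Q^{xy},\bar Q)=O(\Delta_e).$$

The mutual information is at most $\max_{x,y}D(Q^{xy}\|\bar Q)$, so it is also $O(\Delta_e)$. The event $e\in J$ has probability $4\eta$ and is independent of $R_{-e}$. Now (4) proves (ii). ∎

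### 5.2 The Hard Instances

Draw a *core* $G\subseteq U$ by omitting each element independently with probability $1/4$. There are $q$ *random DHs*. Their sets are independent given $G$, and each pair $(\mathbf 1[e\in S_j],\mathbf 1[e\notin G])$ has law $\mu_\eta$, independently over $e$. All other DHs hold $G$. There will be at least $r+1$ of them, and they are never corrupted.

Suppose that $A$ contains a holder of $G$ and exactly $k$ random DHs. Then $n(A)$ is a sum of $N$ independent indicators, each with mean

$$F(\eta,k)=1-\tfrac14(1-4\eta)^k .$$

Let $N\ge Cq/\alpha^2$. Apply Hoeffding's inequality and a union bound over the $2^q$ subsets of random DHs. With probability $0.99$, all sets are nonempty and all these counts are within $\alpha N$ of their means. So if $k$ random DHs end up uncorrupted, a robust protocol satisfies

$$F(\eta,k-r)-2\alpha\le\hat n/N\le F(\eta,k)+3\alpha\tag{5}$$

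with probability at least $0.89$.

We compare a *low world*, with parameter $\eta_0$, and a *high world*, with parameter $\eta_1>\eta_0$. Call them *separated* if the value of $F$ on the left of (5) in the high world always exceeds the value on the right of (5) in the low world by more than $5\alpha$. The two output laws then have total variation distance at least $0.78$. To check separation, we use

$$F(\eta_1,k)-F(\eta_0,k)\ge\tfrac34(\eta_1-\eta_0)k\quad\text{if }\eta_1k\le\tfrac1{16},\qquad F(\eta,k+r)-F(\eta,k)\le\eta r.\tag{6}$$

Fix $G$, the public string and a random DH $j$. For a node $u$ of its tree, let $p^\sigma(u)$ be the probability in world $\sigma\in\{0,1\}$ that an honest DH $j$ sends its bits along the path to $u$, given that the coordinator sends the others.

Call a nonnegative function on the tree a *behavior* if it equals the sum of its children's values at each DH node, and equals both children's values at each coordinator node. Its value at the root is its *mass*. Behaviors of mass one, such as $p^\sigma$, are exactly the randomized strategies of a DH.

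Given $G$ and the public string, the law of all conversations is the product of the random DHs' behaviors and a factor that is the same in both worlds.

Let $\Pi_j$ be the following two-party protocol. Alice plays DH $j$. Bob knows $G$ and simulates the coordinator and all other DHs in the high world. Lemma 4 applies to $\Pi_j$ for each public string, and hence on average over the string.

### 5.3 Proof of Theorem 4

**Part 1.** Take $q=\lceil r/\alpha\rceil$, $\eta_0=1/(32q)$, $\theta=500\alpha$ and $\eta_1=(1+\theta)\eta_0$. Nobody is corrupted. By (6),

$$F(\eta_1,q-r)-F(\eta_0,q)\ge3\theta/256-\alpha/32>5\alpha ,$$

so the worlds are separated. By the product form above, the divergence of the high world from the low world is the sum of the divergences in the protocols $\Pi_j$. Lemma 4(ii) bounds this sum by $Cq\theta^2\eta_0B=O(\alpha^2B)$. Pinsker's inequality gives $B=\Omega(1/\alpha^2)$.

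**Part 2.** Take $q=4r$, $\eta_0=0$ and $\eta_1=14\alpha/q$. After at most $t$ corruptions and $r$ deletions, at least $q/2$ random DHs remain. By (6), $F(\eta_1,q/2)-3/4\ge5.25\alpha$. So the worlds are separated, whichever random DHs are corrupted.

Fix $G$, the public string and $j$. Let $\delta_j$ be the largest total variation distance between the two laws of $j$'s conversation, over all deterministic strategies of the coordinator. Bob can play the maximizing strategy. So Lemma 4(i) gives $\mathbb E\delta_j\le32\eta_1(B+1)$.

We claim that some behavior $p$ of mass $1-\delta_j$ satisfies $p\le p^0$ and $p\le p^1$. Define $V=\min\{p^0,p^1\}$ at the leaves. Extend $V$ upward by taking sums at DH nodes and minima at coordinator nodes. Then $V\le\min\{p^0,p^1\}$ everywhere, and $V(\text{root})=1-\delta_j$.

Now define $p$ downward, starting from $V(\text{root})$. Copy its value at coordinator nodes, and split it in proportion to $V$ at DH nodes. By induction $p\le V$, which proves the claim. In particular, $p^\sigma-p$ is a behavior of mass $\delta_j$.

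In world $\sigma$, the adversary corrupts DH $j$ at the start with probability $\delta_j/(1+\delta_j)$, and plays the strategy $(p^{1-\sigma}-p)/\delta_j$. The resulting behavior is

$$(p^0+p^1-p)/(1+\delta_j)$$

in both worlds. The output laws are therefore identical.

The expected number of corruptions is at most $32q\eta_1(B+1)=448\alpha(B+1)$. Suppose this is at most $t/10$. By Markov's inequality, capping the corruptions at $t$ changes each output law by at most $1/10$. This contradicts separation, so $B+1>t/(4480\alpha)$.

**Part 3.** Take $q=2t$, $\eta_0=1/(32q)$, $\theta=500\alpha$ and $\eta_1=(1+\theta)\eta_0$. In the high world nobody is corrupted. In the low world exactly $t$ random DHs will be corrupted. By (6),

$$F(\eta_1,t)-F(\eta_0,t)\ge3\theta/256>5\alpha ,$$

so the worlds are separated. This time, all corruptions must take place in the low world. We choose them during the execution.

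Let $\lambda(u)=p^0(u)/p^1(u)$. Every set has positive probability in the high world, so $\lambda$ is defined at all reachable nodes. Let $\lambda^*(u)\ge1$ be the maximum of $\lambda$ along the path to $u$, and put $g(u)=p^0(u)/\lambda^*(u)\le p^1(u)$. The adversary uses two rules.

- When an uncorrupted DH is about to move from $u$ to $v$, the adversary allows the move with probability $\lambda^*(u)/\lambda^*(v)$. Otherwise it corrupts the DH.
- A corrupted DH, including one corrupted at this step, moves to a child $v$ with probability proportional to $p^1(v)-g(v)$.

By the first rule, the weight of reaching $v$ uncorrupted is $g(v)$. Suppose that the total weight of reaching a DH node $u$ is $p^1(u)$. The weight governed by the second rule is then

$$p^1(u)-\sum_vg(v)=\sum_v\big(p^1(v)-g(v)\big).$$

So each child $v$ receives total weight $p^1(v)$. By induction, all conversations are distributed exactly as in the high world.

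DH $j$ is corrupted with probability $\mathbb E[1-\lambda/\lambda^*]$, evaluated at the leaf of its conversation in the high world. Let $\delta$ be the total variation distance between the two worlds in $\Pi_j$, including the public string. Fix $x>0$. Stopping at the first node where $\lambda>1+x$ shows that $\Pr[\lambda^*>1+x]\le\delta/x$. Likewise, $\Pr[\lambda<1-x]\le\delta/x$ at the leaf. Outside these two events, $1-\lambda/\lambda^*\le2x$. Taking $x=\sqrt\delta$ gives

$$\Pr[j\text{ is corrupted}]\le4\sqrt\delta .\tag{7}$$

Lemma 4(ii) and Pinsker's inequality give $\delta^2=O(\alpha^2B/t)$. Suppose that $B\le ct/\alpha^2$ for a small constant $c$. By (7), the expected number of corruptions is at most $t/20$. So with probability at least $9/10$, there are at most $t/2$.

The adversary caps its corruptions at $t$. At the end, it corrupts further random DHs until exactly $t$ are corrupted. The two output laws are within $1/10$ of each other, which contradicts separation.

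**Total communication.** Suppose that at most $B_{\rm tot}$ bits are ever exchanged, and set $B=\lfloor2B_{\rm tot}/t\rfloor$. Use the adversary of Part 3, but set $g=0$ below depth $B$. That is, also corrupt every random DH whose conversation passes $B$ bits. This adds at most $t/2$ corruptions, and the conversations still have their high-world law. The bound (7) applies to the other corruptions, with $\Pi_j$ cut off after $B$ bits.

In the instance of Part 3, we again get a contradiction unless $B=\Omega(t/\alpha^2)$.

In the instance of Part 2, Lemma 4(i) gives $\delta\le448\alpha(B+1)/q$. When $r=O(t)$, the expected number $4q\sqrt\delta$ of other corruptions is at most $t/20$ unless $B+1=\Omega(t/\alpha)$.

Since $B_{\rm tot}\ge tB/2$ and $B_{\rm tot}\ge1$, both bounds follow. ∎

## 6 Related Work

**Secure and Robust Aggregation.** The protocols in [1–3] address corrupted CPs and privacy. Prio [16] and HisTorε [17] limit the influence of a client on sums and histograms by restricting its report. Proof sketches [18] protect FM sketches against dishonest aggregators by authenticating elements. Byzantine counting in networks [19] estimates the number of nodes. None of these determines the cost of estimating a union when holders can invent elements.

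**Adversarial Inputs.** Attacks on HyperLogLog [20], adaptive attacks on cardinality sketches [21] and the white-box streaming model [22] let the adversary choose the data being counted. Here the honest data are fixed, and the adversary controls some of the reports.

**Techniques.** Lemma 2 is the standard argument for intersection-closed classes [24]. Lemma 3 localizes around an optimum, as in the theory of fast learning rates [25], with the doubled deletion budget taking the place of a variance condition. Knop and Steinke [13] used the flow statistic of variant (c) for person-level privacy.

Part 1 of Theorem 4 adapts the bound of Woodruff and Zhang [5] to protocols that may discount DHs. Lemma 4(ii) follows their idea of combining disjointness with a gap problem, using [7, 8]. Lemma 4(i) is a distributional form of the small-advantage bound for disjointness [9, 10]. The decomposition in Part 2 is the coupling of interactive systems from [11, 12], used in Huber's contamination argument [26].

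## 7 Conclusion and Future Work

Tolerating $t$ malicious DHs multiplies the cost of cardinality estimation by $t$ if only $t$ honest DHs may be discounted. If $6t$ may be discounted, it only adds about $t/\alpha$ bits. In both regimes a trimmed FM estimator is optimal, up to the logarithmic terms stated, and interaction does not help.

Several questions remain. A factor $\log(1/\alpha)$ separates our bounds on the additive term, and we have not determined the cost for $t<r<6t$. The bound $\Omega(t/\alpha^2)$ uses adaptive corruptions, so a weaker adversary might allow shorter messages. Our results are asymptotic. We have not optimized the constants or implemented the estimators in MPC.
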